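# Sharp Gaussian Bounds on the Spectrum of Conditional Expectation under Block Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Conditional Probability (NCP) models a conditional law by the leading singular triplets of its conditional expectation operator, so its guarantees rest on the decay of the singular values $\sigma_j$. We bound this decay through a trace formula. Suppose $X$ has a positive continuous density and the round trip $X\to Y\to X$ is simulated by a random differentiable contraction. Then $\sum_j\sigma_j^{2m}$ is the expectation of an inverse Jacobian determinant at a random fixed point.

From this we derive a sharp comparison theorem. If the joint density is $e^{-U}$, both diagonal blocks of $\nabla^2U$ dominate the identity, and the mixed block has singular values at most $\lambda_i<1$, then $\sum_j\sigma_j^{2m}\le\prod_i(1-\lambda_i^{2m})^{-1}$ for every integer $m\ge1$. Gaussians attain equality, and the inequality fails for every exponent below two. For a Gaussian reweighted by a log-concave function of each variable, all partial products of singular values are dominated by the Gaussian ones.

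In these classes, for fixed accuracy and fixed $\lambda_1$, the latent dimension is polynomial in an effective dimension of the interaction, whatever the ambient dimension. Without convexity, the same exponent holds in terms of the dimension of $X$, under a log-Sobolev inequality and a Rényi–Lipschitz condition.

## 1 Introduction

We study how many singular functions are needed to represent a conditional distribution. The question arises whenever dependence is learned through a truncated singular value decomposition, as in nonlinear canonical correlation analysis, transfer operator models and the NCP method of Kostic et al. (2024).

The error bounds for NCP are written in terms of a latent dimension $d$ and the first discarded singular value $\sigma_{d+1}$. On this basis its authors argue that it adapts to intrinsic dimension and escapes the curse of dimensionality. This conclusion requires $\sigma_{d+1}$ to be small for moderate $d$, which their analysis does not address.

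Three standard tools bear on the question. Exact diagonalization is limited to Gaussian and certain conjugate models. Smoothness of order $s$ in $D$ variables gives rates such as $j^{-s/D}$, which call for exponentially many features. The identity $\sum_{j\ge1}\sigma_j^2=\chi^2$ does no better, because the $\chi^2$-divergence from independence is exponential in $D$ already for Gaussians. Yet an isotropic Gaussian pair with correlation $\lambda$ has only $\binom{D+k}{k}$ singular values of size at least $\lambda^k$. We show that this behavior is essentially the worst case in large nonparametric classes.

**Contributions.** We prove the following.

- (a) When $X$ has a positive continuous density and the two-block Gibbs sampler is a random differentiable contraction, each even power sum of the singular values is given by an exact fixed-point formula (Theorem 1).
- (b) Under block convexity with mixed Hessian of norm below one, Gaussians maximize all these sums, even against nonlinear interactions (Theorem 2). This is false for every exponent $p<2$ (Proposition 1).
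- (c) If the interaction is bilinear, Gaussians maximize the product of the first $d$ singular values for every $d$ (Theorem 3).
- (d) In the setting of (b), these bounds give the worst-case latent dimension at each accuracy $\lambda^k$, $k\in\mathbb N$, up to a dimension-free factor (Corollary 2). The exponent $k$ persists when $X$ satisfies a log-Sobolev inequality and the conditional law is Rényi–Lipschitz (Theorem 4).

**Paper organization.** Section 2 discusses earlier work. Section 3 gives the trace formula, Section 4 the comparison theorems, and Section 5 the consequences for NCP. The main proofs are in the appendix.

## 2 Related works

The Gaussian spectrum is given by Mehler's formula (Lancaster, 1957), and Diaconis et al. (2008) diagonalize further conjugate models. For general log-concave laws, Ascolani et al. (2024) prove sharp entropy contraction for the Gibbs sampler. Results of this type control the top of the spectrum but do not count singular values. Our block condition is the log-concave, two-block case of the log-Sobolev criterion of Otto and Reznikoff (2007). Finiteness of the trace has been studied for particular samplers (Chakraborty and Khare, 2017), and Qin et al. (2019) estimate power sums by importance sampling.

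The closest comparison theorem is that of Milman (2018). Using the contraction theorem of Caffarelli (2000), he shows that all eigenvalues of the Langevin generator of a strongly log-concave measure dominate the Gaussian ones. Klartag and Putterman (2023) prove spectral monotonicity along the heat flow, and Bizeul and Klartag (2026) obtain the sharp Gaussian rate of polynomial approximation for strongly log-concave measures. These heat-flow methods also control higher singular values when one variable is a linear image of the other plus Gaussian noise, and we claim no novelty in that case. For Glauber dynamics of high-temperature spin systems, Chandrasekaran et al. (2026) bound the eigenvalues at all levels. In Theorems 2 and 3, neither conditional law has to be Gaussian.

The weight $1/\det(I-\mathrm J\Psi)$ at a fixed point comes from Atiyah and Bott (1967) and Ruelle (1976). The representation of Markov chains by random contractions is surveyed by Diaconis and Freedman (1999). We use positivity to identify the fixed-point expression with an $L^2$ trace, without analyticity, and we build maps whose Jacobians give the sharp bound. Theorem 4 combines ideas of Wang (1997), Bobkov et al. (2001), and Diaconis and Saloff-Coste (1996).

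## 3 Fixed-point approach to the singular spectrum

Let $(X,Y)$ have law $\rho$, marginals $\mu,\nu$, and conditional laws $p(\cdot\,|\,x)$. Throughout, $X\in\mathbb R^D$. Define
$$\mathsf E:L^2_\nu\to L^2_\mu,\qquad [\mathsf Ef](x)=\mathbb E[f(Y)\,|\,X=x].$$
For $j\ge0$ let $\sigma_j=\inf_{\operatorname{rank}A\le j}\|\mathsf E-A\|$. When $\mathsf E$ is compact these are its singular values, with $\sigma_0=1$ corresponding to the constants. Compactness will be a consequence of our hypotheses.

The positive operator $\mathsf T=\mathsf E\mathsf E^*$ is the transition operator of the Gibbs sampler $X\to Y\to X$. For integers $m\ge1$ put
$$S_m=\sum_{j\ge0}\sigma_j^{2m}=\operatorname{tr}\mathsf T^m\in[1,\infty].$$
In particular $S_1=1+\chi^2$, where $\chi^2=\chi^2(\rho\,\|\,\mu\times\nu)$. We write $\mathrm J$ for the Jacobian matrix and $\|\cdot\|_{(p)}$ for the Schatten $p$-norm.

A *round-trip sampler* is a jointly measurable random map $\Phi:\mathbb R^D\to\mathbb R^D$ such that $\mathbb E\,u(\Phi(x))=[\mathsf Tu](x)$ for $\mu$-a.e. $x$, for every bounded measurable $u$.

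**Theorem 1 (Trace formula).** *Suppose $\mu$ has a positive continuous density on $\mathbb R^D$. Let $\Phi$ be a round-trip sampler that is almost surely $\vartheta$-Lipschitz for a fixed norm, with $\vartheta<1$. Let $\Psi$ be the composition of $m$ independent copies of $\Phi$, and let $x_*$ be its unique fixed point. Then $S_m\le(1-\vartheta^m)^{-D}$. If $\Psi$ is almost surely differentiable at $x_*$, then*
$$\sum_{j\ge0}\sigma_j^{2m}=\mathbb E\left[\frac1{\det\big(I-\mathrm J\Psi(x_*)\big)}\right].\tag{1}$$

No condition is placed on $Y$. The right-hand side of (1) is the mean of a bounded random variable and involves no density or normalizing constant.

**Error of a trained model.** Let $P$ and $Q$ be the orthogonal projections onto the spans of the constants and of finitely many learned features of $X$ and $Y$, respectively. Then $P\mathsf EQ$ is the population version of the whitened NCP model. Its singular values $\widetilde\sigma_j$ are $1$ and the canonical correlations of the features.

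**Corollary 1.** *If $S_m<\infty$, then $\|\mathsf E-P\mathsf EQ\|\le\sqrt2\,\big(S_m-\sum_j\widetilde\sigma_j^{2m}\big)^{1/(2m)}$.*

*Proof.* Positive operators satisfy $\operatorname{tr}(A+B)^m\ge\operatorname{tr}A^m+\operatorname{tr}B^m$ (McCarthy, 1967). Applying this twice gives
$$S_m\ge\|P\mathsf EQ\|_{(2m)}^{2m}+\|(I-P)\mathsf E\|^{2m}+\|P\mathsf E(I-Q)\|^{2m}.$$
The last two operators have orthogonal ranges and add up to $\mathsf E-P\mathsf EQ$. ∎

Thus, when such a sampler is available, (1) bounds truncation and training error together by quantities that can be estimated by simulation.

## 4 Gaussian comparison theorems

In this section $Y\in\mathbb R^{D'}$. A Gaussian pair with canonical correlations $1>\lambda_1\ge\lambda_2\ge\dots\ge0$ has singular values $\prod_i\lambda_i^{n_i}$, where the $n_i$ range over the nonnegative integers. Let $\sigma_0^G\ge\sigma_1^G\ge\cdots$ list them in decreasing order. Then
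$$\sum_j(\sigma_j^G)^p=\prod_i(1-\lambda_i^p)^{-1},\qquad p>0.$$

**Assumption 1 (Block convexity).** The density of $\rho$ is proportional to $g(x)h(y)e^{-U(x,y)}$, where $g,h$ are log-concave and $U\in C^2$ satisfies, everywhere,
$$\nabla^2_{xx}U\succeq I,\qquad\nabla^2_{yy}U\succeq I,\qquad\|\nabla^2_{xy}U\|\le\lambda<1 .$$

The factors $g,h$ may vanish, so convex constraints are allowed. There is no upper bound on the diagonal blocks. Every nondegenerate Gaussian satisfies the assumption after separate linear changes of $x$ and $y$, and its mixed Hessian then has the canonical correlations as singular values. Put
$$\tau_p=\sup_{x,y}\|\nabla^2_{xy}U(x,y)\|_{(p)}^p .$$

**Theorem 2 (Gaussian extremality).** *Under Assumption 1, $\mathsf E$ is Hilbert–Schmidt and, for every integer $m\ge1$,*
$$\log S_m\le\sum_{l\ge1}\frac{\tau_{2ml}}{l}.\tag{2}$$
*In particular, suppose that for each $i$ the $i$-th singular value of $\nabla^2_{xy}U$ is everywhere at most $\lambda_i<1$. Then*
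$$\sum_{j\ge0}\sigma_j^{2m}\le\prod_i\frac1{1-\lambda_i^{2m}} .\tag{3}$$
*Equality holds for all $m$ when $g=h=1$ and $U=\frac12|x|^2+\frac12|y|^2-\sum_i\lambda_ix_iy_i$.*

The ambient dimensions do not appear, and the singular vectors of $\nabla^2_{xy}U$ may vary from point to point. The case $m=1$ is a sharp bound on the $\chi^2$-divergence.

Unlike Milman's theorem, (3) does not come from a termwise comparison of spectra. In this class no such comparison holds.

**Proposition 1 (Failure below exponent two).** *For every $p\in(0,2)$ there are $D=D'$, $\lambda\in(0,1)$ and a law satisfying Assumption 1 such that*
$$\sum_{j\ge0}\sigma_j^p>(1-\lambda^p)^{-D}\qquad\text{and}\qquad\sigma_{D+1}>\lambda^2 .$$

For bilinear interactions a stronger comparison is available.

**Theorem 3 (Comparison at every rank).** *Let $\rho$ be proportional to $g(x)h(y)$ times a nondegenerate Gaussian law with canonical correlations $\lambda_i$, where $g,h$ are log-concave. Then, for every $d\ge1$ and $p>0$,*
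$$\prod_{j=1}^d\sigma_j\le\prod_{j=1}^d\sigma_j^G,\qquad\sum_{j=1}^d\sigma_j^p\le\sum_{j=1}^d(\sigma_j^G)^p .\tag{4}$$

The optimal NCP loss at rank $d$ is $-\sum_{j=1}^d\sigma_j^2$ (Kostic et al., 2024, Theorem 1). Hence the Gaussian has the lowest optimal loss in this class, at every rank.

**Example.** Consider probit regression with design matrix $A$ and prior proportional to $N(0,\Sigma)$ times any log-concave function. The joint posterior of the coefficients and latent responses has the form in Theorem 3, with $h$ the indicator of an orthant. The numbers $\lambda_i^2/(1-\lambda_i^2)$ are the eigenvalues of $\Sigma A^\top A$. The data augmentation sampler is therefore trace class for every design, with
$$\operatorname{tr}\mathsf T\le\det(I+\Sigma A^\top A).$$

**Latent structure.** Suppose we only observe $\widetilde X$ and $\widetilde Y$, obtained from $X$ and $Y$ through arbitrary independent channels. Their conditional expectation operator is $\mathsf E$ composed with a contraction on each side, so no $\sigma_j$ increases. Our upper bounds on the spectrum therefore also cover discrete, graph-valued or manifold-valued data generated from a latent pair that satisfies the hypotheses.

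## 5 Guarantees on the latent dimension

For $\varepsilon\in(0,1)$ let $d(\varepsilon)=\#\{j\ge1:\sigma_j\ge\varepsilon\}$. By Lemma 1 of Kostic et al. (2024), the truncated model $p_d$ with $d=d(\varepsilon)$ satisfies
$$\big|\mathbb P[Y\in B\,|\,X\in A]-p_d(B\,|\,A)\big|\le\varepsilon\sqrt{\frac{\mathbb P[Y\in B]}{\mathbb P[X\in A]}}$$
for all events $A,B$ with $\mathbb P[X\in A]>0$. Given $\lambda\in(0,1)$ and $r>0$, write
$$k=\frac{\log(1/\varepsilon)}{\log(1/\lambda)},\qquad\mathcal B(r,k)=\Big(1+\frac rk\Big)^k\Big(1+\frac kr\Big)^r\le e^k\Big(1+\frac rk\Big)^k .$$

**Corollary 2.**

1. *Under Assumption 1 with $\tau_2\le r\lambda^2$, we have $1+d(\varepsilon)\le\varepsilon^{-2}\mathcal B(r,k)$.*
2. *In the setting of Theorem 3, if at most $r$ of the $\lambda_i$ are nonzero and all are at most $\lambda$, then $1+d(\varepsilon)\le\mathcal B(r,k)$.*
3. *If $r$ and $k$ are integers, the Gaussian pair with $r$ canonical correlations equal to $\lambda$ belongs to both classes and has $1+d(\varepsilon)=\binom{r+k}{k}\ge\mathcal B(r,k)/\sqrt{8k}$.*

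*Proof.* For every $p>0$ we have $1+d(\varepsilon)\le\varepsilon^{-p}\sum_j\sigma_j^p$. Choose $p$ with $\lambda^p=k/(k+r)$, so that $\varepsilon^{-p}(1-\lambda^p)^{-r}=\mathcal B(r,k)$. Part 2 then follows from (4).

For part 1, $\tau_{2ml}\le r\lambda^{2ml}$, so (2) gives $S_m\le(1-\lambda^{2m})^{-r}$. Use the even integer $2m\in[p,p+2)$ in place of $p$. Part 3 follows by counting monomials of degree at most $k$ and applying Stirling's bounds. ∎

The exponent $k$ also governs a class with no convexity and no restriction on the strength of the dependence.

**Assumption 2.** The law $\mu$ has a density and satisfies $\operatorname{Ent}_\mu(f^2)\le\frac2\alpha\int|\nabla f|^2d\mu$ for all smooth $f$. The output space is arbitrary. For some $b>0$, the Rényi divergences satisfy
$$D_s\big(p(\cdot\,|\,x)\,\big\|\,p(\cdot\,|\,x')\big)\le\tfrac{sb}{2}|x-x'|^2\qquad\text{for all }s>1,\ x,x'\in\mathbb R^D .$$

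The second condition holds for $Y=f(X)+Z$, where $f$ is $\sqrt b$-Lipschitz and $Z$ is an independent standard Gaussian vector of any dimension. Both conditions hold for every density $e^{-U}$ with $\alpha I\preceq\nabla^2U\preceq\beta I$ and $0<\alpha<\beta$, with $b=\beta-\alpha$ (Appendix B.5).

**Theorem 4.** *Under Assumption 2, set*
$$\lambda^2=\frac b{\alpha+b},\qquad R=\min\Big\{\frac{4D}{1-\lambda^2},\ \frac{2\log(1+\chi^2)}{\lambda^2}\Big\}.$$
*Then $\mathsf E$ is compact and $d(\varepsilon)\le\varepsilon^{-2}(1+2R)^k$ for every $\varepsilon\in(0,1)$.*

**Discussion.** For fixed $\varepsilon$ and $\lambda$, Corollary 2 makes the latent dimension polynomial in $r=\tau_2/\lambda^2$, which plays the role of a stable rank of the mixed Hessian. Under Assumption 1 this gives a precise meaning to adaptation to intrinsic dimension. Theorem 4 replaces the generic bound $\chi^2/\varepsilon^2$ by one that is polylogarithmic in $\chi^2$. Its exponent is attained at every integer $k$ by $X\sim N(0,I/\alpha)$ and $Y=\sqrt b\,X+Z$.

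## 6 Conclusion

Under block convexity, the even Schatten norms of a conditional expectation operator are given by a fixed-point formula and are largest for Gaussians. This controls the truncation term in the NCP guarantees with the optimal exponent. Our results concern the operator itself and do not bound the sample size or training time needed to learn its singular functions. We leave open whether (3) holds for all real exponents above two, and whether $\sigma_j\le\sigma_j^G$ holds termwise in the setting of Theorem 3.

# Supplemental material

Appendix A states the published results we use and two approximation lemmas. Appendix B proves the theorems and Proposition 1.

## A Background and regularization

Besides standard matrix inequalities (Bhatia, 1997) and Prékopa's theorem, we use the following.

**Contraction theorem (Caffarelli, 2000).** *If $\gamma$ is a nondegenerate Gaussian measure and $\pi$ is a probability measure with log-concave density relative to $\gamma$, then $\pi$ is the image of $\gamma$ under a map that is 1-Lipschitz in the Euclidean norm.*

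**Hamilton–Jacobi hypercontractivity (Bobkov et al., 2001).** *Let $\mu$ be as in Assumption 2, and set $Q_t\phi(x)=\inf_{x'}\{\phi(x')+|x-x'|^2/(2t)\}$. For bounded measurable $\phi$ and $t>0$,*
$$\|e^{Q_t\phi}\|_{L_\mu^{1+\alpha t}}\le\|e^\phi\|_{L^1_\mu}.$$

**Lemma 1.** *If $\rho_n\to\rho$ in total variation, then $\sigma_j(\rho)\le\liminf_n\sigma_j(\rho_n)$ for every $j$.*

*Proof.* By the max–min principle, $\sigma_j(\rho)$ is the supremum of the least singular value of $(\mathbb E[u_a(X)v_b(Y)])_{0\le a,b\le j}$ over orthonormal systems $(u_a)$ in $L^2_\mu$ and $(v_b)$ in $L^2_\nu$. By density we may take bounded functions. For a fixed bounded system, this matrix and both Gram matrices converge along $\rho_n$. Orthonormalizing under $\rho_n$ gives the claim. ∎

**Lemma 2.** *Let $g$ be log-concave and not a.e. zero. There are an affine function $\ell$ and positive log-concave functions $g_n\le e^{-\ell}$ such that $g_n\to g$ a.e., and each $\log g_n$ is smooth with bounded derivatives of every positive order.*

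*Proof.* After a change on a null set, $V=-\log g$ is proper, convex and lower semicontinuous, so it has an affine minorant $\ell$. The functions
$$x\mapsto\inf_z\{(V-\ell)(z)+n|x-z|\}$$
are nonnegative, convex and $n$-Lipschitz, and they increase to $V-\ell$. Mollify the $n$-th one at scale $n^{-2}$, add $\ell$, and call the result $-\log g_n$. ∎

## B Proofs of theoretical results

### B.1 Proof of Theorem 1

For $\eta>0$ and $s\in[0,1)^D$, partition $\mathbb R^D$ into the cubes $\eta(s+n+[0,1)^D)$, $n\in\mathbb Z^D$. Let $\Pi_{\eta,s}$ be the orthogonal projection of $L^2_\mu$ onto the functions that are constant on each cube. For fixed $s$, these projections converge strongly to the identity as $\eta\to0$, as one checks on continuous functions of compact support.

For an orthonormal basis $(e_i)$ of $L^2_\mu$,
$$\operatorname{tr}(\Pi_{\eta,s}\mathsf T^m\Pi_{\eta,s})=\sum_i\|\Pi_{\eta,s}\mathsf T^{m/2}e_i\|^2 .$$
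This is at most $S_m$, and by Fatou's lemma it tends to $S_m$. Computing the same trace in the basis of normalized indicators of the cubes $C$ gives
$$\operatorname{tr}(\Pi_{\eta,s}\mathsf T^m\Pi_{\eta,s})=\mathbb E\,N_{\eta,s},\qquad N_{\eta,s}=\sum_C\frac{\mu(C\cap\Psi^{-1}C)}{\mu(C)}.$$

In the given norm,
$$\|x-\Psi(x)\|\ge(1-\vartheta^m)\|x-x_*\|.\tag{5}$$
So a cube contributes to $N_{\eta,s}$ only if it lies within distance $K\eta$ of $x_*$, where $K$ depends only on $D$, $\vartheta$ and the norm. Each cube contributes at most one. Hence $N_{\eta,s}$ is bounded by a deterministic constant, and $S_m<\infty$. Averaging over $s$ and using bounded convergence,
$$S_m=\lim_{\eta\to0}\mathbb E\,\overline N_\eta,\qquad\overline N_\eta=\int_{[0,1)^D}N_{\eta,s}\,ds .\tag{6}$$

Now fix a realization of $\Psi$. The density of $\mu$ is continuous and positive at $x_*$. Therefore, uniformly over $s$ and the contributing cubes,
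$$\frac{\mu(C\cap\Psi^{-1}C)}{\mu(C)}=(1+o(1))\,\eta^{-D}\operatorname{vol}(C\cap\Psi^{-1}C).$$
The proportion of shifts $s$ for which $x$ and $x'$ share a cube is $\Lambda((x-x')/\eta)$, where $\Lambda(z)=\prod_i(1-|z_i|)_+$ has integral one. Thus
$$\overline N_\eta=(1+o(1))\,\eta^{-D}\int\Lambda\Big(\frac{x-\Psi(x)}{\eta}\Big)dx .\tag{7}$$

The map $x\mapsto x-\Psi(x)$ is a bijection. Its inverse is $(1-\vartheta^m)^{-1}$-Lipschitz, so the inverse expands volume by at most $(1-\vartheta^m)^{-D}$. This gives $\limsup_{\eta\to0}\overline N_\eta\le(1-\vartheta^m)^{-D}$. Since $\overline N_\eta$ is uniformly bounded, (6) proves the first claim.

If $\Psi$ is differentiable at $x_*$, substitute $x=x_*+\eta w$ in (7). By (5), the integrand is supported in a fixed bounded set of $w$. Hence
$$\overline N_\eta\longrightarrow\int\Lambda\big((I-\mathrm J\Psi(x_*))w\big)\,dw=\frac1{\det(I-\mathrm J\Psi(x_*))}.$$
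The determinant is positive because $\mathrm J\Psi(x_*)$ has spectral radius below one. Bounded convergence in (6) gives (1). ∎

### B.2 Proof of Theorem 2

We first sample all the conditional laws simultaneously, with control of the Jacobian in every Schatten norm.

**Lemma 3.** *Under Assumption 1 with $g=h=1$, there is a random $C^1$ map $F:\mathbb R^D\to\mathbb R^{D'}$ such that $F(x)\sim p(\cdot\,|\,x)$ for every $x$. Almost surely, for all $x$ and all $p\ge1$,*
$$\|\mathrm JF(x)\|\le\lambda,\qquad\|\mathrm JF(x)\|_{(p)}\le\tau_p^{1/p}.$$

*Proof.* Let $(Z_t)_{t\in\mathbb R}$ be the stationary Langevin diffusion $dZ_t=-\nabla_yU(0,Z_t)\,dt+\sqrt2\,dB_t$. Along its continuous path, let $\Delta_t^n(x)$, $t\ge-n$, solve the ordinary differential equation
$$\dot\Delta_t=\nabla_yU(0,Z_t)-\nabla_yU(x,Z_t+\Delta_t),\qquad\Delta_{-n}=0 .$$
Assumption 1 gives $\langle\Delta,\dot\Delta\rangle\le-|\Delta|^2+\lambda|x||\Delta|$. So the solution is global and $|\Delta_t^n(x)|\le\lambda|x|$. Two solutions with the same $x$ approach each other at unit exponential rate. For $n'>n$ this gives
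$$|\Delta^{n'}_t(x)-\Delta^n_t(x)|\le e^{-(t+n)}\lambda|x| .$$
Hence $\Delta^n$ converges locally uniformly in $(t,x)$ to a limit $\Delta$. Set $F(x)=Z_0+\Delta_0(x)$.

The process $Z_t+\Delta^n_t(x)$ solves the Langevin equation for the strongly convex potential $U(x,\cdot)$, started at time $-n$ from $p(\cdot\,|\,0)$. Its law at time $0$ converges to $p(\cdot\,|\,x)$. Thus $F(x)$ has the required law.

The variational equation gives
$$\mathrm J\Delta_0^n(x)=-\int_{-n}^0R^n_t\,\nabla^2_{yx}U\big(x,Z_t+\Delta^n_t(x)\big)\,dt,$$
where $R_t^n$ is the propagator from time $t$ to time $0$ of $\dot v=-\nabla^2_{yy}U(x,Z+\Delta^n)\,v$. Since $\nabla^2_{yy}U\succeq I$, we have $\|R^n_t\|\le e^t$. As $\int_{-\infty}^0e^t\,dt=1$, the matrices $\mathrm J\Delta^n_0$ satisfy both stated bounds. The integrands converge locally uniformly in $(t,x)$ and have operator norm at most $\lambda e^t$. So $\mathrm J\Delta_0^n$ converges locally uniformly in $x$. It follows that $F$ is $C^1$ and inherits the bounds. ∎

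Suppose first that $g=h=1$. Since $\nabla^2U\succeq(1-\lambda)I$, the density of $\mu$ is positive and log-concave, hence continuous. Take $F$ from Lemma 3, and an independent map $\widetilde F$ from the same lemma with $x$ and $y$ exchanged. Then $\Phi=\widetilde F\circ F$ is a $C^1$ round-trip sampler with Lipschitz constant at most $\lambda^2$, so (1) applies.

By the chain rule, $M=\mathrm J\Psi(x_*)$ is a product of $2m$ matrices satisfying the bounds of Lemma 3. Those bounds hold at every point, so the randomness of $x_*$ is harmless. Hölder's inequality for Schatten norms, applied to the $2ml$ factors of $M^l$, gives $|\operatorname{tr}M^l|\le\tau_{2ml}$. Since $\|M\|<1$,
$$-\log\det(I-M)=\sum_{l\ge1}\frac{\operatorname{tr}M^l}{l}\le\sum_{l\ge1}\frac{\tau_{2ml}}l .$$
Together with (1), this proves (2).

For general $g,h$, take $g_n,h_n$ from Lemma 2. The potential $U-\log g_n-\log h_n$ satisfies Assumption 1 and has the same mixed Hessian as $U$. By dominated convergence, the corresponding laws tend to $\rho$ in total variation. Lemma 1 and Fatou's lemma carry (2) to the limit.

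Finally, the hypothesis of (3) gives $\tau_p\le\sum_i\lambda_i^p$, and summing the logarithmic series yields (3). The stated Gaussian has canonical correlations $\lambda_i$, so it attains equality. ∎

### B.3 Proof of Proposition 1

Let $N\ge3$ be odd and $D=2N$. Write $x=(x_i,x_i')$ and $y=(y_i,y_i')$, with indices in $\mathbb Z_N$. For signs $\epsilon_{ij}$ consider the multilinear form
$$M(a,a',e,e')=\sum_{i,j}\epsilon_{ij}\,a_i\,a'_j\,e_{i+j}\,e'_{i-j}.$$
Any two of the indices $i,j,i+j,i-j$ determine $(i,j)$. So if two arguments lie in the Euclidean unit ball and the other two in $[-1,1]^N$, the squared coefficients of the $\epsilon_{ij}$ sum to at most one.

Choose the signs independently and uniformly. Apply Hoeffding's inequality with a union bound over the positions of the arguments, two $\frac14$-nets of size at most $9^N$, and two sets of $2^N$ cube vertices. This gives signs for which $|M|\le C\sqrt N$ on all such arguments, with $C$ absolute.

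Put $u_{ij}(x)=\sin x_i\sin x'_j$ and $v_{ij}(y)=\sin y_{i+j}\sin y'_{i-j}$, and define
$$c(x,y)=\frac1{2C\sqrt N}\sum_{i,j}\epsilon_{ij}\,u_{ij}(x)\,v_{ij}(y).$$
Each of the four blocks of $\nabla^2_{xy}c$ has norm at most $1/2$, so $\|\nabla^2_{xy}c\|\le1$. With $K=\sup\|\nabla^2c\|<\infty$, the potential
$$U=\tfrac{1+\lambda K}2\big(|x|^2+|y|^2\big)-\lambda c(x,y)$$
satisfies Assumption 1.

Fix $N$ and let $\lambda\to0$. Relative to the centered product Gaussian with variance $(1+\lambda K)^{-1}$, the law $\rho$ has density $1+\lambda c+O(\lambda^2)$, uniformly. Let $\omega=\mathbb E\sin^2\xi$ for a standard normal $\xi$. Under $\rho$, the covariance matrices of $(u_{ij})$ and $(v_{ij})$ tend to $\omega^2I$. Their cross-covariance is
$$\frac{\lambda\omega^4}{2C\sqrt N}\operatorname{diag}(\epsilon_{ij})+o(\lambda).$$
Therefore $\sigma_{N^2}\ge(1+o(1))\,\lambda\omega^2/(2C\sqrt N)$, and
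$$\sum_{j\ge1}\sigma_j^p\ge(1+o(1))\Big(\frac{\omega^2}{2C}\Big)^pN^{2-p/2}\lambda^p .$$
On the other hand, $(1-\lambda^p)^{-D}-1=(1+o(1))\,2N\lambda^p$. For $p<2$, take $N$ large and then $\lambda$ small to get the first inequality. The second holds for small $\lambda$ because $N^2\ge D+1$. ∎

### B.4 Proof of Theorem 3

**Reductions.** Appending independent Gaussian coordinates to $X$ or $Y$ leaves the $\sigma_j$ unchanged, so we may assume $D=D'$. By Lemmas 1 and 2, dominated convergence, and the continuity of $\sigma_j^G$ in the $\lambda_i$, we may also assume that all $\lambda_i>0$ and that $\log g,\log h$ are smooth with bounded derivatives of positive order.

Let
$$W=\operatorname{diag}(-\log\lambda_i),\qquad\gamma=N(0,W^{-1}),\qquad L=\Delta-Wz\cdot\nabla,\qquad P_t=e^{tL}.$$
The eigenvalues of $-L$ in increasing order are $-\log\sigma_j^G$. After separate affine changes of $x$ and $y$, and a normalization of $g$,
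$$\rho(dx,dy)=g(x)h(y)\,\gamma(dx)P_1(x,dy).$$

**Interpolation.** For $t\in[0,1]$ put
$$G_t=P_tg,\qquad H_t=P_{1-t}h,\qquad\mu_t=G_tH_t\,\gamma .$$
By the symmetry of $P_t$, each $\mu_t$ is a probability measure, with $\mu_0=\mu$ and $\mu_1=\nu$. These are the marginals of the Schrödinger bridge associated with $\rho$. By Mehler's formula and Prékopa's theorem, $G_tH_t$ is log-concave.

For $u\in C_c^\infty$ define $u_t=P_t(ug)/G_t$, so that $u_0=u$ and $u_1=\mathsf E^*u$. Every derivative of $g$ or $ug$ is bounded by a multiple of $g$, and Mehler's formula gives $|\partial^aP_tf|\le P_t|\partial^af|$. Hence all spatial derivatives of $u_t$ are bounded, uniformly in $t$. The functions $G_t,H_t$ and their derivatives grow at most exponentially. This justifies the differentiation and integration by parts below.

Both $G_t$ and $u_tG_t$ are annihilated by $\partial_t-L$. For $u,v\in C_c^\infty$, the product rule therefore gives
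$$(\partial_t-L)(u_tv_tG_t)=-2G_t\,\nabla u_t\cdot\nabla v_t .$$
Since $\partial_tH_t=-LH_t$ and $L$ is symmetric in $L^2_\gamma$,
$$\frac d{dt}\int u_tv_t\,d\mu_t=-2\int\nabla u_t\cdot\nabla v_t\,d\mu_t .\tag{8}$$

**Decay of volumes.** Take $u^0,\dots,u^d\in C_c^\infty$ orthonormal in $L^2_\mu$, and let $\Gamma_t$ be the Gram matrix of $u^0_t,\dots,u^d_t$ in $L^2_{\mu_t}$. We claim that
$$\det\Gamma_1\le\prod_{j=0}^d(\sigma_j^G)^2.\tag{9}$$
By (8), $\Gamma_t$ decreases in the positive semidefinite order. If it is singular at some time, then $\det\Gamma_1=0$ and (9) holds. Otherwise fix $t$, and let $f_0,\dots,f_d$ be an $L^2_{\mu_t}$-orthonormal basis of the span of the $u_t^i$. Jacobi's formula and (8) give
$$\frac d{dt}\log\det\Gamma_t=-2\sum_{i=0}^d\int|\nabla f_i|^2d\mu_t .$$

We bound this sum as in Milman (2018). Caffarelli's theorem provides a 1-Lipschitz map $S$ that pushes $\gamma$ to $\mu_t$. The Lipschitz functions $f_i\circ S$ are orthonormal in $L^2_\gamma$. Ky Fan's minimum principle for $-L$ then gives
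$$\sum_i\int|\nabla f_i|^2d\mu_t\ge\sum_i\int|\nabla(f_i\circ S)|^2d\gamma\ge-\sum_{j=0}^d\log\sigma_j^G .$$
Integrating over $t\in[0,1]$ proves (9).

By Theorem 2, $\mathsf E$ is compact. Let $u^0,\dots,u^d$ approach its leading left singular functions. Then $\det\Gamma_1\to\prod_{j\le d}\sigma_j^2$, which proves the product inequality in (4). The inequality for sums follows because weak log-majorization implies weak majorization of all positive powers (Bhatia, 1997, Chapter II). ∎

### B.5 Proof of Theorem 4

Here $\|\cdot\|_a$ denotes an $L^a$ norm, and $a'=a/(a-1)$.

**Hypercontractivity.** For $f\ge0$ and $a>1$, Hölder's inequality and the Rényi bound of order $a'$ give the Harnack inequality
$$([\mathsf Ef](x))^a\le[\mathsf Ef^a](x')\,e^{a'b|x-x'|^2/2}.\tag{10}$$
Suppose $f$ is bounded above and away from zero. Then (10) says that $a\log\mathsf Ef\le Q_t\log\mathsf Ef^a$ with $t=1/(a'b)$. Hamilton–Jacobi hypercontractivity yields
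$$\|\mathsf Ef\|_q\le\|f\|_a,\qquad q=a(1+\alpha t),\quad\text{that is,}\quad q-1=\frac{a-1}{\lambda^2}.\tag{11}$$
By approximation, (11) holds for all $f\in L^a_\nu$. By duality it also holds for $\mathsf E^*$.

**Trace bounds.** Let $B$ be the alternating product $\mathsf E^*\mathsf E\mathsf E^*\cdots$ of $m-1$ factors, so that $S_m=\|\mathsf EB\|_{(2)}^2$. Put $s=1+\lambda^{2m-2}$. By (11), $B$ maps $L^2$ into $L^{s'}_\nu$ with norm at most one.

Take $a=s'$ in (10), move the exponential to the left, and integrate in $x'$. By duality, $p(\cdot\,|\,x)$ has a density $p_x$ relative to $\nu$, and
$$\|p_x\|_s^2\le\Big(\int e^{-sb|x-x'|^2/2}\mu(dx')\Big)^{-2(s-1)/s}\le\int e^{(s-1)b|x-x'|^2}\mu(dx').\tag{12}$$
The second step is Jensen's inequality. The functional $f\mapsto\int p_x\,Bf\,d\nu$ has norm at most $\|p_x\|_s$ on $L^2$. Summing its squares over an orthonormal basis and integrating in $x$ gives
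$$S_m\le\int\|p_x\|_s^2\,\mu(dx).\tag{13}$$

Let $X'$ be an independent copy of $X$. Herbst's argument gives $\mathbb E\,e^{\langle z,X-X'\rangle}\le e^{|z|^2/\alpha}$. Averaging over $z\sim N(0,2cI)$ yields $\mathbb E\,e^{c|X-X'|^2}\le(1-4c/\alpha)^{-D/2}$ for $0<c<\alpha/4$. Since $b/\alpha=\lambda^2/(1-\lambda^2)$, inequalities (12) and (13) imply
$$S_m\le\Big(1-\frac{4\lambda^{2m}}{1-\lambda^2}\Big)^{-D/2}\qquad\text{whenever }4\lambda^{2m}<1-\lambda^2.\tag{14}$$
Alternatively, interpolating between $L^1$ and $L^2$ gives $\|p_x\|_s\le\|p_x\|_2^{\theta}$ with $\theta=2(s-1)/s\le1$. Then (13) and Jensen's inequality give
$$S_m\le S_1^{\theta}\le(1+\chi^2)^{2\lambda^{2m-2}}.\tag{15}$$

**Counting.** Let $m\ge1$ be the smallest integer with $\lambda^{2m}\le1/(1+2R)$. Use (14) or (15), according to which term attains the minimum in $R$. In the first case use also $-\log(1-t)\le2t$ for $0\le t\le1/2$. Either way,
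$$\log S_m\le R\lambda^{2m}\le\tfrac12 .$$
In particular $\mathsf E$ is compact and $S_m-1\le1$. The minimality of $m$ gives $\lambda^{-(2m-2)}\le1+2R$. Since $\varepsilon=\lambda^k$,
$$d(\varepsilon)\le\varepsilon^{-2m}(S_m-1)\le\varepsilon^{-2}\lambda^{-k(2m-2)}\le\varepsilon^{-2}(1+2R)^k .\qquad∎$$

**Well-conditioned laws satisfy Assumption 2.** Let $\alpha I\preceq\nabla^2U\preceq\beta I$ and $b=\beta-\alpha$. By Prékopa's theorem, $\mu$ is $\alpha$-strongly log-concave, so the log-Sobolev inequality holds by the Bakry–Émery criterion. It also follows that $x\mapsto\log p(y\,|\,x)+b|x|^2/2$ is convex. For $s>1$ put $x''=x'+s(x-x')$, so that $x=\frac1sx''+(1-\frac1s)x'$. Convexity gives
$$p(y\,|\,x)^s\,p(y\,|\,x')^{1-s}\le p(y\,|\,x'')\,e^{s(s-1)b|x-x'|^2/2}.$$
Integrating in $y$ gives the required Rényi bound.
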